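# Negative curvature directions can outperform gradient descent by any factor on two-block Gaussian landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative curvature directions are often observed to lead to lower function values, while their convergence theory concerns only stationarity. We prove that the gain can be arbitrarily large on a Gaussian landscape with no planted solution. For every $\Lambda\ge1$ we construct a centered Gaussian polynomial on a product of two spheres, of degree independent of the dimension $n$, for which the following facts hold with probability tending to one.

Gradient descent with a small stepsize, started independently of the function, stays above the level $-3$ for $cn$ iterations, and gradient flow does so up to time $cn^{1/3}$. The same bound holds for every matrix-free method that makes at most $cn$ oracle calls and takes short monotone steps, with sufficient decrease while the gradient is large. In contrast, a fixed number of negative curvature steps through the interior of one sphere reach the level $-\Lambda+1$, using $O(\log n)$ Hessian–vector products. No method with $cn$ calls goes below $-\Lambda-3$. The degree and the constants depend on $\Lambda$ and on the sufficient decrease parameter.

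**Keywords:** Large scale nonconvex optimization, Negative curvature directions, Quality of solutions, Gaussian landscapes, Spherical spin glasses

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal S} f(x),\qquad \mathcal S=\{x=(y,z)\in\mathbb R^n:\ \|y\|^2=1-\lambda,\ \|z\|^2=\lambda\},\tag{1.1}$$

where the block $z$ contains a fraction $\lambda$ of the variables, $f$ is a random polynomial and $n$ is large. We ask how low a function value a given method reaches.

Since McCormick [19] and Moré and Sorensen [20], negative curvature directions have been used to obtain convergence to second order critical points. Computational experience suggests a further benefit. Fasano, Piermarini and Roma [10] added such directions, extracted from the SYMMBK factorization, to a truncated Newton method. The final value changed on 30 test problems and was lower on 25 of them. They introduced *quality profiles* to measure this effect (see also [11]). Second order convergence theory does not explain it, because it does not distinguish among local minimizers.

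High dimensional Gaussian landscapes are a standard model for such questions [6, 7, 8], and are among the motivations given in [10]. For isotropic Gaussian polynomials on a sphere, Subag [22] computed the value reached by short negative curvature steps from the origin. A message passing counterpart is in [9]. Huang and Sellke [15] showed that no algorithm with Lipschitz dependence on the coefficients improves on this value, called the *algorithmic threshold*. They extended the theory to products of spheres, that is, to multi-species spherical spin glasses [16, 17].

These results do not tell whether plain gradient descent does equally well. For homogeneous isotropic polynomials, Sellke [21] proved that low temperature Langevin dynamics does reach the threshold. For mixtures of degrees, numerical solutions of the limiting equations indicate that gradient flow does not [12, 13]. A proof must control a very slow dynamics uniformly in time, since a bound at one time says nothing about later progress. Failures of gradient methods are known in models with a planted signal [3]. We are not aware of an earlier proof that gradient flow stays a fixed distance from the threshold in an unplanted spherical model.

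We give such a proof for two blocks, with an arbitrarily large gap. For each $\Lambda$ we construct a landscape with the following properties, each holding with probability tending to one (Theorem 6.3).

- Descent methods with short steps and sufficient decrease, started independently of $f$, remain above $-3$ throughout $cn$ oracle calls. They may use Newton or negative curvature steps freely once the gradient is small, provided the steps remain short and monotone.
- Negative curvature steps taken from the outset, through the interior of the second sphere, reach $-\Lambda+1$. This is within an additive constant of the best value attainable with $cn$ calls.

The negative curvature scheme and its analysis are Subag's, applied to one block. The new parts are the landscape and the obstruction to descent. We write $f=A+aB$ and prove that no method with $cn$ calls finds two nearby points, one good for $A$ and the other good for $B$. The gradient commits a method to $A$ in its first steps, and monotonicity then keeps it from exploiting $B$. The use of a region that short steps cannot cross is in the spirit of the overlap gap property [14].

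Section 2 fixes the model. Section 3 bounds the values reachable by matrix-free methods, and Section 4 constructs the landscape. Sections 5 and 6 treat descent methods and negative curvature directions, respectively. Section 7 compares the two on a common objective from a common starting point.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{grad}f$ for the projection of $\nabla f$ on the tangent space of $\mathcal S$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c'n}$ for large $n$. Constants may depend on the parameters of the landscape, unless they are called absolute. They never depend on $n$ or on the method.

## 2 Preliminaries

Let $0<\lambda\le1/2$, $\lambda_1=1-\lambda$ and $\lambda_2=\lambda$. The blocks $x^{(1)}=y$ and $x^{(2)}=z$ have dimensions $n_1=n-n_2$ and $n_2=\lfloor\lambda n\rfloor$. Put

$$\rho_b(x,\bar x)=\langle x^{(b)},\bar x^{(b)}\rangle/\lambda_b,\qquad b=1,2.$$

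A *mixture* is a polynomial $\xi(q_1,q_2)$ with nonnegative coefficients and no terms of degree less than two. The *Gaussian polynomial with mixture* $\xi$ is the centered Gaussian field with

$$\mathbb E\,G(x)G(\bar x)=\frac1n\,\xi\big(\rho_1(x,\bar x),\rho_2(x,\bar x)\big).$$

It has the form $G(x)=g^T\phi(x)/\sqrt n$, where $g$ is standard Gaussian and $\phi$ lists suitably weighted monomials. For real or complex $x$,

$$\|\phi(x)\|^2=\xi\big(\|y\|^2/\lambda_1,\ \|z\|^2/\lambda_2\big).\tag{2.1}$$

A *matrix-free method* is any adaptive, possibly randomized procedure that accesses $f$ through function values, gradients and Hessian–vector products at points of $\mathbb R^n$. Each evaluation is one *call*. We count the iterates and the output among the queried points. Since $f$ has fixed degree and $f(0)=0$, interpolation along a line reduces each call to a bounded number of gradient calls. Our lower bounds therefore need to consider only gradients.

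We use Dudley's inequality in the following form [23, Section 8.1]. Let $Z$ be a continuous process on a subset of a ball of radius $2$ in $\mathbb R^d$, and suppose that $\mathbb E\,e^{t(Z(u)-Z(\bar u))}\le e^{t^2\Gamma^2\|u-\bar u\|^2/2}$ for all real $t$. Then, for an absolute constant $C$ and every $t\ge0$,

$$\mathbb P\Big(\sup_{u,\bar u}|Z(u)-Z(\bar u)|>C\Gamma(\sqrt d+t)\Big)\le2e^{-t^2}.\tag{2.2}$$

**Lemma 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\psi$ be a vector valued map, holomorphic near the complex ball $\|u\|\le2$ of dimension at most $n$. Suppose that it is real at real points and that $\|\psi\|\le\Gamma$ on this ball. Then w.o.p. the function $g^T\psi(u)/\sqrt n$ and its derivatives up to order three are bounded by $C_0\Gamma$ on the real unit ball.*

*Proof.* Cauchy's estimates bound the derivatives of $\psi$ up to order four on the real unit ball by an absolute multiple of $\Gamma$. For $j\le3$, apply (2.2) with $t=\sqrt n$ to $g^TD^j\psi(u)[v_1,\dots,v_j]$, where $u,v_1,\dots,v_j$ range over the unit ball. At any one fixed index this process is a Gaussian variable with variance $O(\Gamma^2)$, which completes the bound. □

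Taking $\psi(u)=\phi(2u)$, we obtain a constant $L$ such that w.o.p.

$$\|D^jf(x)\|\le L\qquad\text{for }\|x\|\le2,\quad 0\le j\le3.\tag{2.3}$$

## 3 Assessing the values reachable by matrix-free methods

Let $G_1,G_2$ be independent Gaussian polynomials with mixtures $\xi_1,\xi_2$. A method queries $x_1,\dots,x_N$ and receives both gradients at each point. Define the $N\times N$ matrices $C_b=(\rho_b(x_i,x_j))$. For a pair $Q=(Q_1,Q_2)$ of $N\times N$ matrices, let $D_{tb}(Q)$ be obtained by applying $\partial_b\xi_t$ entrywise.

The next lemma rests on Gaussian conditioning, as in the analysis of message passing [2, 5]. We need only a matrix inequality, and this allows $N$ to be proportional to $n$.

**Lemma 3.1.** *For every $\delta\in(0,1]$ there is $c>0$ such that, if $N\le cn$, then w.o.p. there are strictly lower triangular matrices $R_{tb}$ with*

$$\sum_{t=1}^2R_{tb}D_{tb}(C)R_{tb}^T\preceq C_b,\qquad b=1,2,\tag{3.1}$$

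*and, for $t=1,2$ and every $x_i\in\mathcal S$,*

$$\Big|G_t(x_i)-(1+\delta)\sum_{b=1}^2\sqrt{\lambda_b}\,\big(R_{tb}D_{tb}(C)\big)_{ii}\Big|\le\delta.\tag{3.2}$$

*Proof.* Condition on the internal randomness of the method. Rescale the blocks so that each $\rho_b$ is the ordinary inner product. We omit $t$ when treating one field.

Let $\mathcal H$ be the finite dimensional Hilbert space with reproducing kernel $\mathcal K=\xi(\rho_1,\rho_2)$. Then $g=\sqrt n\,G$ is a standard Gaussian element of $\mathcal H$. Put $\mathcal K_b=(\partial_b\xi)(\rho_1,\rho_2)$.

*Step 1: an orthogonal decomposition.* In block $b$ choose orthonormal vectors $e_1^b,e_2^b,\dots$ such that $e_i^b$ is determined by $x_1,\dots,x_i$ and $x_i^{(b)}\in\operatorname{span}(e_1^b,\dots,e_i^b)$. Let $V_i$ be the span of the first $i$ vectors of both blocks, and set

$$\mathcal H_i=\operatorname{span}\{\mathcal K(x,\cdot):x\in V_i\}.$$

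The projection of $\mathcal K(x,\cdot)$ on $\mathcal H_i$ is $\mathcal K(P_{V_i}x,\cdot)$, since the two functions agree on $V_i$.

For $v$ in block $b$, differentiation at $x_j$ along $v$ is represented in $\mathcal H$ by $\langle v,\cdot\rangle\mathcal K_b(x_j,\cdot)$. Its inner product with the representer at $x_l$ along a vector $v'$ in block $b'$ is

$$\langle v,v'\rangle\mathcal K_b(x_j,x_l)+\langle v,x_l\rangle\langle v',x_j\rangle\,(\partial_b\partial_{b'}\xi)\big(\rho_1(x_j,x_l),\rho_2(x_j,x_l)\big).\tag{3.3}$$

Apply Gram–Schmidt to $\mathcal K_b(x_1,\cdot),\mathcal K_b(x_2,\cdot),\dots$ in the space with kernel $\mathcal K_b$. Call the resulting functions $\ell_j^b$, with $\ell_j^b=0$ at a dependent step. Define

$$\mathcal U_j^b=\{\langle v,\cdot\rangle\ell_j^b:\ v\text{ in block }b,\ v\perp V_j\}\subset\mathcal H.$$

When two such functions are paired, the second term of (3.3) vanishes. Hence the spaces $\mathcal U_j^b$ are mutually orthogonal, and $v\mapsto\langle v,\cdot\rangle\ell_j^b$ is an isometry onto $\mathcal U_j^b$ if $\ell_j^b\ne0$. Moreover $\mathcal U_j^b\perp\mathcal H_j$, because its elements vanish on $V_j$.

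Let $\mathcal W_0=\{0\}$ and $\mathcal W_i=\mathcal H_i+\sum_{j\le i,\,b}\mathcal U_j^b$. This space contains the representers of all first derivatives at $x_i$. Indeed, directions in $V_i$ give elements of $\mathcal H_i$, and directions orthogonal to $V_i$ give elements of the sum.

For $j<i$, splitting $v$ along $V_i$ and $V_i^\perp$ shows that the projection on $\mathcal H_i$ maps $\mathcal U_j^b$ into itself. It therefore maps $\mathcal W_{i-1}$ into itself. With $\mathcal N_i=\mathcal H_i\cap\mathcal W_{i-1}^\perp$ we obtain the orthogonal sum

$$\mathcal W_i=\mathcal W_{i-1}\oplus\mathcal N_i\oplus\mathcal U_i^1\oplus\mathcal U_i^2.$$

*Step 2: the Gaussian components.* At stage $i$, reveal the projection of each field on its space $\mathcal W_i$. This determines the answer to query $i$, and hence $x_{i+1}$. The spaces added at each stage are determined by the past and are orthogonal to those already revealed. By induction, the new components are independent standard Gaussians, conditionally on the past.

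Write the component in $\mathcal U_j^b$ as $\langle\omega_j^b,\cdot\rangle\ell_j^b$. The vector $\omega_j^b$ is conditionally standard Gaussian on the part of block $b$ orthogonal to $V_j$, except that we set it to zero if $\ell_j^b=0$. Since $\mathcal K(x_i,\cdot)\in\mathcal W_N$,

$$\sqrt n\,G(x_i)=\sum_{j\le N}\langle g,P_{\mathcal N_j}\mathcal K(x_i,\cdot)\rangle+\sum_{b}\sum_{j\le N}\langle\omega_j^b,x_i\rangle\,\ell_j^b(x_i).\tag{3.4}$$

*Step 3: two estimates.* For $u$ in the product of two unit balls of $\mathbb R^N$, put

$$x(u)=\sum_{j,b}u_j^be_j^b,\qquad Z(u)=\sum_{j\le N}\langle g,P_{\mathcal N_j}\mathcal K(x(u),\cdot)\rangle.$$

Since $\mathcal N_j\subset\mathcal H_j$, the $j$-th projection depends on $x(u)$ only through $P_{V_j}x(u)$. It is thus known before stage $j$. So $Z(u)-Z(\bar u)$ is a sum of conditionally centered Gaussian increments, with total conditional variance at most

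$$\|\mathcal K(x(u),\cdot)-\mathcal K(x(\bar u),\cdot)\|^2\le\Gamma^2\|u-\bar u\|^2,$$

where $\Gamma$ depends only on $\xi$. Also $Z(0)=0$. By (2.2), if $c$ is small, the first sum in (3.4) is w.o.p. at most $\delta\sqrt n$ in absolute value for all $x_i\in\mathcal S$.

Next, let $\Omega_b$ have as columns the $2N$ vectors $\omega_j^b$ of the two fields. For a fixed unit vector $\alpha$ and every $v$, successive conditioning gives $\mathbb E\,e^{v^T\Omega_b\alpha}\le e^{\|v\|^2/2}$. Averaging over a Gaussian $v$ yields

$$\mathbb E\,e^{\gamma\|\Omega_b\alpha\|^2}\le(1-2\gamma)^{-n_b/2},\qquad0<\gamma<1/2.$$

Hence $\|\Omega_b\alpha\|\le(1+\delta/3)\sqrt{\lambda_bn}$ w.o.p. A union bound over a $(\delta/3)$-net with at most $(9/\delta)^{2N}$ elements shows that, for small $c$, w.o.p.

$$\|\Omega_b\|\le(1+\delta)\sqrt{\lambda_bn}.\tag{3.5}$$

*Step 4: the matrices.* For each $(t,b)$ define

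$$T_{ij}=\ell_j^b(x_i),\qquad M_{ij}=\frac{\langle\omega_j^b,x_i\rangle}{(1+\delta)\sqrt{\lambda_bn}}.$$

Then $T$ is lower triangular with $TT^T=D_{tb}(C)$, and $M$ is strictly lower triangular. If $T_{jj}=0$, column $j$ vanishes in both matrices.

Replace the zero diagonal entries of $T$ by ones to obtain $\widehat T$, and set $R_{tb}=M\widehat T^{-1}$. This matrix is strictly lower triangular. Its column $j$ vanishes whenever $T_{jj}=0$, so $R_{tb}T=M$. Therefore

$$ML_0=R_{tb}D_{tb}(C)\ \text{ with }L_0=T^T,\qquad MM^T=R_{tb}D_{tb}(C)R_{tb}^T.$$

Now (3.5) gives (3.1), and (3.4) gives (3.2). □

A *path* is a map $q=(q_1,q_2):[0,1]\to[0,1]^2$ whose components are polynomials with nonnegative coefficients, with $q(0)=(0,0)$ and $q(1)=(1,1)$. Define

$$J(\xi,q)=\sum_{b=1}^2\sqrt{\lambda_b}\int_0^1\sqrt{q_b'(\tau)\,(\partial_b\xi\circ q)'(\tau)}\,d\tau.$$

This is the functional that describes the algorithmic threshold in [16] in the absence of an external field. In the next proposition, one path serves both fields, and nearby points have nearby paths. Both facts are needed later.

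**Proposition 3.2.** *For every $\delta>0$ there is $c>0$ such that, if $N\le cn$, the following holds w.o.p. To each queried point $x\in\mathcal S$ one can assign a path $q^x$ with*

$$|G_t(x)|\le J(\xi_t,q^x)+\delta,\qquad t=1,2.\tag{3.6}$$

*For any two such points and all $b$ and $\tau$,*

$$\Big|\sqrt{1-q_b^x(\tau)}-\sqrt{1-q_b^{\bar x}(\tau)}\Big|\le\frac{\|x-\bar x\|}{\sqrt{\lambda_b}}.\tag{3.7}$$

*Proof.* Apply Lemma 3.1 with a tolerance $\delta'$. Let $S_b\succeq0$ be the difference of the two sides of (3.1), and consider the equations

$$Q_b=\tau S_b+\sum_tR_{tb}D_{tb}(Q)R_{tb}^T,\qquad b=1,2.\tag{3.8}$$

By strict triangularity, the leading $j\times j$ blocks on the right depend only on the leading $(j-1)\times(j-1)$ blocks of $Q$. Thus (3.8) has a unique solution $Q(\tau)$, obtained by $N$ fixed point iterations from zero. In particular $Q(0)=0$ and $Q(1)=C$.

Apply the Schur product theorem at each iteration. It shows that $Q_b(\tau)$ and $D_{tb}(Q(\tau))$ are polynomials in $\tau$ with positive semidefinite coefficients. For $x=x_i\in\mathcal S$, the functions $q_b^x=(Q_b)_{ii}$ therefore form a path.

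Fix $(t,b)$ and abbreviate $R=R_{tb}$ and $D=D_{tb}(Q(\tau))$. We have $D'\succeq0$, and (3.8) gives $RD'R^T\preceq Q_b'$. By the Cauchy–Schwarz inequality for the form $D'$,

$$|(RD')_{ii}|\le\sqrt{(RD'R^T)_{ii}\,D'_{ii}}\le\sqrt{(q_b^x)'\,(\partial_b\xi_t\circ q^x)'}.$$

Since $D$ vanishes at $\tau=0$, integration and (3.2) give $|G_t(x)|\le(1+\delta')J(\xi_t,q^x)+\delta'$. As $J(\xi_t,q)\le\sum_b\sqrt{\partial_b\xi_t(1,1)}$ for every path, a small $\delta'$ yields (3.6).

Finally, $0\preceq C_b-Q_b(\tau)\preceq C_b$. So $C_b-Q_b(\tau)$ is the Gram matrix of vectors $w_i$ with $\|w_i-w_j\|\le\|x_i-x_j\|/\sqrt{\lambda_b}$. For $x_i\in\mathcal S$ we have $\|w_i\|^2=1-q_b^{x_i}(\tau)$, and (3.7) follows from the triangle inequality. □

## 4 Constructing the landscape

Fix $\Lambda\ge1$ and $\theta\in(0,1/2]$, and let $c_0=1/(8e^4C_0)$. Choose the parameters in the following order.

1. Define $\lambda$ by $\sqrt\lambda=c_0\theta/160$.
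2. Take a positive integer $\nu$ with $4\Lambda e^{-\lambda\nu/8}\le\sqrt\lambda$.
3. Take an even $K\ge16$ so large that, with $\kappa=\sum_{j=2}^K1/j$,
$$a:=\frac{\Lambda}{\sqrt{\lambda\kappa}}\le c_0\sqrt\lambda\,e^{-8\nu}.$$
4. Take an integer $p\ge K/\lambda$ with $2e^{-\lambda p/(2K)}\le\sqrt\lambda$, and put $P=\nu p$.

Let $A$ and $B$ be independent Gaussian polynomials with mixtures

$$\xi_A=(\lambda_1q_1+\lambda_2q_2)^p,\qquad \xi_B=q_1^P\,\zeta(q_2),\qquad \zeta(q)=\frac1\kappa\sum_{j=2}^K\frac{q^j}{j}.$$

Our objective function is

$$f=A+aB.\tag{4.1}$$

The field $A$ is the usual isotropic $p$-spin polynomial, and $aB$ has much smaller variance. For fixed $y$, however, $B$ varies with $z$ on many length scales, and each scale offers a further decrease. Exploiting $B$ requires fixing $y$ before $z$, whereas exploiting $A$ requires $y$ to remain free until $z$ is almost fixed. Proposition 4.2 makes this conflict precise.

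**Lemma 4.1.** *For every path, $J(\xi_A,q)\le2$, and the term $b=1$ of $J(\xi_B,q)$ is at most $3$. The term $b=2$ of $J(\xi_B,q)$, integrated only over $[0,\tau]$, is at most*

$$q_1(\tau)^{P/2}\,\sqrt\lambda\,\frac{\kappa+1}{\sqrt\kappa}.$$

*Proof.* Put $\mu=\lambda_1q_1+\lambda_2q_2$ and $\varphi=p\mu^{p-1}$. The integrand of $J(\xi_A,q)$ is $\sum_b\lambda_b\sqrt{q_b'\varphi'}$, which is at most $\sqrt{\mu'\varphi'}$ by concavity. The first claim follows from

$$\int_0^\tau\sqrt{\mu'\varphi'}=\sqrt{p(p-1)}\int_0^{\mu(\tau)}u^{p/2-1}du\le2\mu(\tau)^{p/2}.\tag{4.2}$$

For $B$ we use the inequality $\big(\int\sqrt{q_b'\varphi'}\big)^2\le\int(q_b'/w)\int w\varphi'$ with a positive weight $w$.

For $b=1$ we have $\varphi=Pq_1^{P-1}\zeta(q_2)\le Pq_1^{P-1}$. Take $w=q_1^{-P/2}$. The first factor is at most $2/P$. Integration by parts bounds the second by $P+P^2/(P-2)\le3P$. The term is thus at most $\sqrt6$.

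For $b=2$ we have $\varphi=q_1^P\zeta'(q_2)\le\gamma\zeta'(q_2)$ on $[0,\tau]$, where $\gamma=q_1(\tau)^P$. Take $w=1-q_2+1/K$. The first factor is at most $\ln(K+1)\le\kappa+1$. Integration by parts bounds the second by

$$\gamma\big[(1-u+1/K)\zeta'(u)+\zeta(u)\big]_{u=q_2(\tau)}\le\gamma(1+1/\kappa),$$

because the bracket is nondecreasing in $u$ and $\zeta'(1)\le K/\kappa$. □

We now set

$$r=\frac{c_0}{\sqrt p},\qquad h=\frac13\sqrt{\frac\lambda p}=\frac{\theta r}{480}.$$

For given $\theta$, both are fixed fractions of $p^{-1/2}$, the distance over which $A$ decorrelates.

**Proposition 4.2.** *There is $c>0$ such that, for every matrix-free method with at most $cn$ calls, the following hold w.o.p.*

*(i) Every queried $x\in\mathcal S$ satisfies $|A(x)|\le2+\sqrt\lambda$ and $f(x)\ge-\Lambda-3$.*

*(ii) If $x,\bar x\in\mathcal S$ are queried and $\|x-\bar x\|\le h$, then*

$$|A(x)|\le5\sqrt\lambda\qquad\text{or}\qquad a|B(\bar x)|\le\sqrt\lambda.$$

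*Proof.* Apply Proposition 3.2 to $A$ and $B$ with $\delta=\sqrt\lambda$. Lemma 4.1 gives the bound on $A$. Since $a\sqrt{\lambda\kappa}=\Lambda$, it also gives $a|B(x)|\le\Lambda+5a$. This proves (i).

For (ii), let $q$ and $\bar q$ be the paths of $x$ and $\bar x$. Choose $\tau_*$ with $q_1(\tau_*)=1-\lambda/p$. There are two cases.

- Suppose $q_2(\tau_*)\le1-1/K$. Then $\mu(\tau_*)\le1-\lambda/K$. By (4.2), the interval $[0,\tau_*]$ contributes at most $2e^{-\lambda p/(2K)}\le\sqrt\lambda$ to $J(\xi_A,q)$.

  On $[\tau_*,1]$, the term $b=1$ is at most $\sqrt{(\lambda/p)\,p}=\sqrt\lambda$ by Cauchy–Schwarz. The term $b=2$ is at most $2\sqrt\lambda$, by (4.2) and $\lambda q_2'\le\mu'$. Hence $|A(x)|\le4\sqrt\lambda+\delta=5\sqrt\lambda$.

- Suppose $q_2(\tau_*)>1-1/K$. By (3.7),
$$\sqrt{1-\bar q_1(\tau_*)}\ge\sqrt{\lambda/p}-\sqrt2\,h\ge\tfrac12\sqrt{\lambda/p},\qquad \sqrt{1-\bar q_2(\tau_*)}\le\frac1{\sqrt K}+\frac1{3\sqrt p}\le\frac2{\sqrt K}.$$
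  By Lemma 4.1, the term $b=2$ of $J(\xi_B,\bar q)$ is at most $2\sqrt{\lambda\kappa}\,e^{-\lambda\nu/8}$ on $[0,\tau_*]$. On $[\tau_*,1]$ it is at most $\sqrt{\lambda(4/K)\zeta'(1)}\le2\sqrt\lambda$. Since $a\le\sqrt\lambda/12$,
$$a|B(\bar x)|\le a(3+3\sqrt\lambda)+2\Lambda e^{-\lambda\nu/8}\le\sqrt\lambda.$$

This proves (ii). □

## 5 Theoretical results for descent methods

Let $x^\circ=(y^\circ,z^\circ)\in\mathcal S$ be deterministic or independent of $f$. We first describe the landscape near this point.

**Lemma 5.1.** *W.o.p., $|f(x^\circ)|\le\sqrt\lambda/2$, and every $x\in\mathcal S$ with $\|x-x^\circ\|\le r$ satisfies*

$$\|\operatorname{grad}f(x)\|\ge\sqrt p/4,\qquad a|B(x)|\le\sqrt\lambda.$$

*Proof.* The first claim holds because $f(x^\circ)$ has variance $O(1/n)$. For $u$ in the tangent space at $x^\circ$, define a chart by

$$\pi(u)^{(b)}=\Big(1-\frac{(u^{(b)})^Tu^{(b)}}{p\lambda_b}\Big)^{1/2}(x^\circ)^{(b)}+\frac{u^{(b)}}{\sqrt p}.$$

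Since $p\lambda\ge16$, the chart is holomorphic near the complex ball $\|u\|\le2$. There it satisfies $\|\pi(u)^{(b)}\|^2\le\lambda_b+2\|u^{(b)}\|^2/p$. By (2.1) and $p\lambda\ge K$,

$$\|\phi_A\circ\pi\|^2\le(1+8/p)^p\le e^8,\qquad\|\phi_B\circ\pi\|^2\le(1+16/p)^P\Big(1+\frac8{p\lambda}\Big)^K\le e^{16\nu+8}.$$

Lemma 2.1 and the choice of $a$ give $a|B\circ\pi|\le\sqrt\lambda$ and $\|\nabla^2(f\circ\pi)\|\le2e^4C_0$ on the real unit ball.

The vector $\nabla(f\circ\pi)(0)$ is centered Gaussian in dimension $n-2$, with covariance at least $I/n$. Its norm is therefore at least $3/4$ w.o.p. It follows that $\|\nabla(f\circ\pi)(u)\|\ge1/2$ for $\|u\|\le c_0$.

Each $x$ in the statement equals $\pi(u)$, where $u$ is $\sqrt p$ times the tangential part of $x-x^\circ$. Thus $\|u\|\le c_0$. Since $\|D\pi(u)\|\le2/\sqrt p$, the gradient bound follows. □

**Lemma 5.2.** *Assume the conclusions of Proposition 4.2 and Lemma 5.1. Let $x_0,x_1,\dots\in\mathcal S$ be queried points with $\|x_0-x^\circ\|\le r$ and $\|x_{k+1}-x_k\|\le h$. Suppose that for every $k$*

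$$\|x_k-x^\circ\|\le r/2\qquad\text{or}\qquad f(x_k)<-6\sqrt\lambda.\tag{5.1}$$

*Then $f(x_k)\ge-2-2\sqrt\lambda$ for every $k$.*

*Proof.* We show by induction that $a|B(x_k)|\le\sqrt\lambda$. Lemma 5.1 gives this for $k=0$. It also gives it for $k+1$ whenever $\|x_k-x^\circ\|\le r/2$, since $h\le r/2$.

Otherwise, (5.1) and the inductive hypothesis imply $A(x_k)<-5\sqrt\lambda$. Proposition 4.2(ii) then yields $a|B(x_{k+1})|\le\sqrt\lambda$. The conclusion follows from Proposition 4.2(i). □

**Definition 5.3.** *A sequence in $\mathcal S$ is a $\theta$-descent sequence if $f(x_{k+1})\le f(x_k)$ and $\|x_{k+1}-x_k\|\le h$ for all $k$, and*

$$f(x_k)-f(x_{k+1})\ge\theta\,\|\operatorname{grad}f(x_k)\|\,\|x_{k+1}-x_k\|\tag{5.2}$$

*whenever $\|\operatorname{grad}f(x_k)\|\ge\sqrt p/4$.*

Inequality (5.2) is the descent condition of [1], which combines an angle condition with an Armijo test. We impose it only while the gradient is at least about a quarter of its initial size.

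**Proposition 5.4.** *For every matrix-free method with at most $cn$ calls, the following holds w.o.p. If its iterates form a $\theta$-descent sequence with $\|x_0-x^\circ\|\le r/4$ and $f(x_0)\le\sqrt\lambda$, then $f(x_k)\ge-3$ for all $k$. In particular, this applies when $x_0=x^\circ$.*

*Proof.* Consider the first iterate, if any, at distance greater than $r/2$ from $x^\circ$. The preceding steps have total length at least $r/4$. By Lemma 5.1 and (5.2), they decrease $f$ by at least

$$\theta\,\frac{\sqrt p}4\,\frac r4=\frac{\theta c_0}{16}=10\sqrt\lambda.$$

This iterate and all later ones thus have $f\le-9\sqrt\lambda$. Hence (5.1) holds and Lemma 5.2 applies. □

**Corollary 5.5.** *There are $\alpha_0,c>0$ such that each of the following holds w.o.p.*

*(i) Let $0<\alpha\le\alpha_0$, and let $\Pi$ normalize each block onto its sphere. The iterates $x_{k+1}=\Pi(x_k-\alpha\operatorname{grad}f(x_k))$, with $x_0=x^\circ$, satisfy $f(x_k)\ge-3$ for $k\le cn$.*

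*(ii) The solution of $\dot x=-\operatorname{grad}f(x)$, with $x(0)=x^\circ$, satisfies $f(x(t))\ge-3$ for $0\le t\le cn^{1/3}$.*

*Proof.* (i) Put $g_k=\operatorname{grad}f(x_k)$. By (2.3),

$$\|x_{k+1}-x_k\|\le\alpha\|g_k\|\le\alpha L,\qquad f(x_{k+1})=f(x_k)-\alpha\|g_k\|^2+O(\alpha^2\|g_k\|^2).$$

For small $\alpha$ we obtain a $\theta$-descent sequence, because $\theta\le1/2$. For later use, this remains true if the two blocks have different stepsizes in $[0.9\alpha,1.1\alpha]$.

(ii) We simulate the flow up to time $T$ with $O((T+1)^3)$ calls. Its vector field extends to the polynomial map $X$ with blocks

$$X(x)^{(b)}=-\nabla_bf(x)+\lambda_b^{-1}\langle x^{(b)},\nabla_bf(x)\rangle\,x^{(b)}.$$

One gradient call evaluates $X$. By (2.3) and polarization, $X$ and $DX$ are bounded by a constant $L'$ on the complex ball of radius $2$. A solution starting on $\mathcal S$ is therefore holomorphic, with norm at most $2$, for $|t|<1/L'$.

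Let $\varepsilon=\min\{h/3,\sqrt\lambda/L\}$ and $\eta=\varepsilon/L'$, so that $\eta\le1/(2L')$. A Taylor step of order $d$ and length $\eta$, followed by $\Pi$, has error at most $4\cdot2^{-d}$.

This step costs $O(d^2)$ calls. Indeed, substituting the Taylor polynomial of order $j$ into $X$ gives a polynomial in $t$ of degree $O(j)$. Interpolation recovers it, and it determines the next Taylor coefficient.

By Gronwall's inequality, the accumulated error is at most $4(T/\eta+1)e^{L'T}2^{-d}$. Some $d=O(T+1)$ thus gives queried points $\hat x_k\in\mathcal S$ with $\|\hat x_k-x(k\eta)\|\le\varepsilon$, at the stated cost. Consecutive points are within $3\varepsilon\le h$ of each other.

If $\|\hat x_k-x^\circ\|>r/2$, the flow has moved farther than $r/4$ from $x^\circ$. Lemma 5.1 then gives $f(x(k\eta))\le\sqrt\lambda-c_0/16\le-9\sqrt\lambda$, so $f(\hat x_k)\le-8\sqrt\lambda$. For $T\le cn^{1/3}$ with $c$ small, Lemma 5.2 therefore applies to the points $\hat x_k$. Every $x(t)$ with $t\le T$ is within $2\varepsilon$ of one of them, and so $f(x(t))\ge-2-4\sqrt\lambda\ge-3$. □

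## 6 Theoretical results for negative curvature directions

We keep $y=y^\circ$ fixed and apply the scheme of [22] to

$$F(w)=f(y^\circ,\sqrt\lambda\,w),\qquad\|w\|\le1.$$

Let $\chi(w)$ be the smallest eigenvalue of $\nabla^2F(w)$ restricted to $w^\perp$. Choose $w_0$ independently of $f$ with $\|w_0\|\le1/2$, for instance $w_0=0$. Given $m$ and $\varepsilon$, put $\beta^2=(1-\|w_0\|^2)/m$ and

$$w_{j+1}=w_j+\beta s_j,\qquad j=0,\dots,m-1,\tag{6.1}$$

where $s_j$ is a unit vector such that

$$s_j^Tw_j=0,\qquad s_j^T\nabla F(w_j)\le0,\qquad s_j^T\nabla^2F(w_j)s_j\le\chi(w_j)+\varepsilon.\tag{6.2}$$

Then $\|w_m\|=1$, so the output $(y^\circ,\sqrt\lambda\,w_m)$ lies on $\mathcal S$.

For a symmetric matrix of norm at most $L$, the Lanczos process with a random start finds a Rayleigh quotient within $\varepsilon$ of the minimum in $O(\sqrt{L/\varepsilon}\,\log n)$ iterations, with probability at least $1-1/n$ [18]. For fixed $m$ and $\varepsilon$, the whole scheme thus costs $O(\log n)$ calls.

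**Lemma 6.1.** *For every $\varepsilon>0$, w.o.p.,*

$$\chi(w)\le-2a\sqrt{\lambda\,\zeta''(\|w\|^2)}+\varepsilon\qquad\text{for all }\|w\|\le1.$$

*Proof.* The covariance of $F$ is $\tilde\xi(w^T\bar w)/n$, where $\tilde\xi(q)=(\lambda_1+\lambda q)^p+a^2\zeta(q)$. In particular $\tilde\xi''\ge a^2\zeta''$.

Fix $w=tu$ with $\|u\|=1$. The restriction of $\nabla^2F(w)$ to $u^\perp$ has the law of $\sqrt{\tilde\xi''(t^2)/n}\;W$, where $W$ is a G.O.E. matrix of order $n_2-1$ with off-diagonal variance one.

The spectral measure of $W/\sqrt{n_2}$ leaves any fixed neighborhood of the semicircle law with probability at most $e^{-c'n^2}$ [4]. Hence, for each $\varepsilon'>0$,

$$\mathbb P\big(\lambda_{\min}(W)>-(2-\varepsilon')\sqrt{n_2}\big)\le e^{-c'n^2}.$$

On the event (2.3), the restricted smallest eigenvalue is $O(L)$-Lipschitz in $(t,u)$. A union bound over a net with $e^{O(n)}$ elements concludes the proof. □

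**Proposition 6.2.** *There are $m$ and $\varepsilon>0$, independent of $n$, such that w.o.p. every run of (6.1)–(6.2) uses only negative curvature directions, decreases $F$ at each step, and ends with $F(w_m)\le-\Lambda+1/2$.*

*Proof.* Since $\zeta''\ge1/\kappa$, Lemma 6.1 shows that for small $\varepsilon$ the curvatures in (6.2) are bounded above by a negative constant. Taylor's formula gives

$$F(w_{j+1})\le F(w_j)-\beta^2\Big(a\sqrt{\lambda\,\zeta''(\|w_j\|^2)}-\varepsilon\Big)+\frac L6\beta^3,\tag{6.3}$$

which is a decrease for large $m$. Summing over $j$ yields

$$F(w_m)\le F(w_0)-a\sqrt\lambda\int_{1/4}^1\sqrt{\zeta''(q)}\,dq+\varepsilon+O(m^{-1/2}).$$

A comparison of coefficients shows that

$$\Big(\sum_{j=0}^{K/2-1}q^j\Big)^2\le\kappa\,\zeta''(q)=\sum_{j=0}^{K-2}(j+1)q^j\le\frac1{(1-q)^2}.$$

The lower bound, with $\sum_{j=1}^{K/2}1/j\ge\kappa$, gives $\int_0^1\sqrt{\zeta''}\ge\sqrt\kappa$. The upper bound gives $\int_0^{1/4}\sqrt{\zeta''}\le1$. Therefore

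$$F(w_m)\le F(w_0)-\Lambda+a+\varepsilon+O(m^{-1/2}).$$

Finally $F(w_0)\le1/8$ w.o.p., and each of the last three terms is at most $1/8$ for suitable $\varepsilon$ and $m$. □

We can now collect the results.

**Theorem 6.3.** *For every $\Lambda\ge1$ and $\theta\in(0,1/2]$, let $f$ be the Gaussian polynomial (4.1), and let $x^\circ\in\mathcal S$ be independent of $f$. There is $c>0$ such that each statement below holds with probability tending to one as $n\to\infty$.*

*(a) Any given matrix-free method that makes at most $cn$ calls and generates a $\theta$-descent sequence from $x^\circ$ has $f\ge-3$ at all its iterates. This includes gradient descent with a sufficiently small stepsize. Gradient flow satisfies the same bound up to time $cn^{1/3}$.*

*(b) The scheme (6.1)–(6.2), with a suitable number of steps independent of $n$ and with $O(\log n)$ calls, returns a point of $\mathcal S$ with $f\le-\Lambda+1$.*

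*(c) Any given matrix-free method that makes at most $cn$ calls and returns a point of $\mathcal S$ has $f\ge-\Lambda-3$ there.*

*Proof.* Part (a) is Proposition 5.4 with Corollary 5.5. Part (b) follows from Proposition 6.2 and the Lanczos estimate. Part (c) is Proposition 4.2(i). □

**Observation 6.4.** The budget in (a) suffices to meet the usual stopping tests. Fix a tolerance below $\sqrt p/4$. Take gradient steps while the gradient exceeds it, and short monotone Lanczos negative curvature steps on $\mathcal S$ otherwise. By (2.3), each step gains a fixed amount and $f$ is bounded. So the method stops at an approximate second order critical point after $O(\log n)$ calls, with probability tending to one.

Started at $x^\circ$, this method is covered by (a) and stops at a value at least $-3$. Started at the output of (b), it stops at a value at most $-\Lambda+1$. Thus using short negative curvature steps only to escape saddle points does not recover the gain.

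**Observation 6.5.** Quality profiles [10] use the ratio $(f(x^*)-f_L)/(f(x^\circ)-f_L)$, where $x^*$ is the output of a solver and $f_L$ is the best value among the solvers compared. Compare a method in (a) with the method in (b), for $\Lambda>4$. The ratio is at least $1-4/\Lambda$ for the former and is $0$ for the latter. The separation therefore approaches the full range of this measure.

## 7 An alternative comparison from a common starting point

The scheme of Section 6 starts inside a ball and is told which block to move. We now give both methods the same objective and the same start, and let both move all the variables. Consider the penalized problem

$$\min_{x\in\mathcal D}\ f_\sigma(x)=f(x)+\frac\sigma2\big(\lambda-\|z\|^2\big),\qquad\mathcal D=\{\|y\|^2=\lambda_1,\ \|z\|^2\le\lambda\}.$$

Note that $f_\sigma=f$ on $\mathcal S$. Let $\Pi_{\mathcal D}$ be the nearest point projection. Starting from $x_0=(y^\circ,z^\circ/2)$, we compare

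$$x_{k+1}=\Pi_{\mathcal D}\big(x_k-\alpha\nabla f_\sigma(x_k)\big)\tag{7.1}$$

with

$$x_{k+1}=\Pi_{\mathcal D}\big(x_k+\sqrt{3\lambda/(4m)}\;s_k\big).\tag{7.2}$$

Here $s_k$ is a unit leftmost eigenvector of $\nabla^2f_\sigma(x_k)$ restricted to $y_k^\perp\times z_k^\perp$, signed so that $s_k^T\nabla f_\sigma(x_k)\le0$.

**Proposition 7.1.** *There are constants $m,\sigma,\alpha_0,c$ such that, for each fixed $\alpha\in(0,\alpha_0]$, the following hold w.o.p. The iterates (7.1) satisfy $f_\sigma(x_k)\ge-3$ for all $k\le cn$, and the iterates (7.2) satisfy $f_\sigma(x_m)\le-\Lambda+1$.*

*Proof.* Take $m$ from Proposition 6.2, then $\sigma$ large, and then $\alpha_0\le1/(L+\sigma)$ small. The implied constants below do not depend on $\sigma$ or $\alpha$.

Scheme (7.1) is monotone for such stepsizes. Before projection, each step increases $\|z\|$ by at least

$$\alpha(\sigma\sqrt\lambda/2-L)\ge\alpha\sigma\sqrt\lambda/4.$$

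The iterates therefore reach $\mathcal S$ after $k_0\le2/(\alpha\sigma)+1$ steps and remain there. Each step changes $y$ and $z/\|z\|$ by $O(\alpha)$, so $\|x_{k_0}-x^\circ\|=O(1/\sigma)$. For large $\sigma$, this distance is at most $r/4$ and $f(x_{k_0})\le\sqrt\lambda$.

On $\mathcal S$, (7.1) is the iteration of Corollary 5.5(i) with block stepsizes

$$\frac{\alpha}{1-\alpha\,y^T\nabla_yf/\lambda_1}\qquad\text{and}\qquad\frac{\alpha}{1+\alpha\sigma-\alpha\,z^T\nabla_zf/\lambda}.$$

Both lie in $[0.9\alpha,1.1\alpha]$ for small $\alpha_0$. Proposition 5.4 covers the iterates from $k_0$ on, and monotonicity covers the earlier ones.

For (7.2), write the restricted Hessian as $H-\sigma P_z$, where $\|H\|\le L$ and $P_z$ projects on the second block. Its smallest eigenvalue is at most $L-\sigma$. The first block of the eigenvector equation gives

$$\|s_k^{(1)}\|\le L/(\sigma-L).$$

Comparing Rayleigh quotients with vectors in the second block also gives $s_k^THs_k\le\lambda_{\min}(H_{zz})$. Moreover $s_k^T\nabla f(x_k)\le0$, because $s_k$ is orthogonal to the gradient of the penalty.

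Consequently, for $k\le m$,

$$\|y_k-y^\circ\|=O(1/\sigma),\qquad0\le\lambda\Big(\frac14+\frac{3k}{4m}\Big)-\|z_k\|^2=O(1/\sigma^2).$$

Thus (6.3) holds for $w_k=z_k/\sqrt\lambda$ with an additional error $O(1/\sigma)$. The final penalty is also $O(1/\sigma)$. Summing as before gives $f_\sigma(x_m)\le-\Lambda+1/2+O(1/\sigma)$, and the claim follows for large $\sigma$. □

**Observation 7.2.** The scope of these results is limited in several ways.

- They concern a constructed family of very large degree. They do not show that negative curvature always helps, and they do not analyze the SYMMBK algorithm of [10].
- They separate methods and not oracles, since gradients can simulate Hessian–vector products.
- They give no information on the global minimum, or on descent beyond $cn$ calls.
- The proof needs two blocks. With one block, all paths coincide up to parametrization, and the conflict in Proposition 4.2 disappears. We do not settle whether gradient flow misses the threshold for isotropic mixtures, as suggested in [12, 13].

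## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization **16**, 531–547 (2005)

[2] Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Transactions on Information Theory **57**, 764–785 (2011)

[3] Ben Arous, G., Gheissari, R., Jagannath, A.: Algorithmic thresholds for tensor PCA. Annals of Probability **48**, 2052–2087 (2020)

[4] Ben Arous, G., Guionnet, A.: Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probability Theory and Related Fields **108**, 517–542 (1997)

[5] Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Communications in Mathematical Physics **325**, 333–366 (2014)

[6] Bray, A.J., Dean, D.S.: Statistics of critical points of Gaussian fields on large-dimensional spaces. Physical Review Letters **98**, 150201 (2007)

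[7] Choromanska, A., Henaff, M., Mathieu, M., Ben Arous, G., LeCun, Y.: The loss surfaces of multilayer networks. In: Artificial Intelligence and Statistics, pp. 192–204 (2015)

[8] Dauphin, Y.N., Pascanu, R., Gulcehre, C., Cho, K., Ganguli, S., Bengio, Y.: Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. Advances in Neural Information Processing Systems **27** (2014)

[9] El Alaoui, A., Montanari, A., Sellke, M.: Optimization of mean-field spin glasses. Annals of Probability **49**, 2922–2960 (2021)

[10] Fasano, G., Piermarini, C., Roma, M.: Exploiting SYMMBK method for the full computation of negative curvature directions. Technical Report 06, DIAG, Sapienza Università di Roma (2023)

[11] Fasano, G., Piermarini, C., Roma, M.: Benchmarking optimization algorithms with quality profiles and test set profiles. arXiv:2607.16798 (2026)

[12] Folena, G., Franz, S., Ricci-Tersenghi, F.: Rethinking mean-field glassy dynamics and its relation with the energy landscape: the surprising case of the spherical mixed p-spin model. Physical Review X **10**, 031045 (2020)

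[13] Folena, G., Zamponi, F.: On weak ergodicity breaking in mean-field spin glasses. SciPost Physics **15**, 109 (2023)

[14] Gamarnik, D.: The overlap gap property: a topological barrier to optimizing over random structures. Proceedings of the National Academy of Sciences **118** (2021)

[15] Huang, B., Sellke, M.: Tight Lipschitz hardness for optimizing mean field spin glasses. Communications on Pure and Applied Mathematics **78** (2025)

[16] Huang, B., Sellke, M.: Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172 (2023)

[17] Huang, B., Sellke, M.: Optimization algorithms for multi-species spherical spin glasses. Journal of Statistical Physics **191** (2024)

[18] Kuczyński, J., Woźniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM Journal on Matrix Analysis and Applications **13**, 1094–1122 (1992)

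[19] McCormick, G.: A modification of Armijo's step-size rule for negative curvature. Mathematical Programming **13**, 111–115 (1977)

[20] Moré, J., Sorensen, D.: On the use of directions of negative curvature in a modified Newton method. Mathematical Programming **16**, 1–20 (1979)

[21] Sellke, M.: The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. Communications on Pure and Applied Mathematics **77** (2024)

[22] Subag, E.: Following the ground states of full-RSB spherical spin glasses. Communications on Pure and Applied Mathematics **74**, 1021–1044 (2021)

[23] Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
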